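# On the Exact Maxisets of Wavelet Block Thresholding under the $\mathbb L^p$ Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maxiset of wavelet block thresholding under the $\mathbb L^p$ risk, for blocks of length $(\ln n)^a$ and for the rates $n^{-\alpha p/2}$, $0<\alpha<1$, with or without a logarithmic factor. It is the intersection of a Besov space with a weak-type space whose definition does not involve $n$. For $2\le p<\infty$, a moment condition and a concentration condition on the noise suffice. For $1<p<2$, the result holds if the noise is also nondegenerate, and we identify when this extra condition can be dropped. The case $p=1$ is covered for nondegenerate, independent and symmetric noise.

In the Gaussian sequence model with $1<p<\infty$, we then consider the rules which multiply every block, of a common length $n^{o(1)}$, by the same function of its own data. Among those whose maxiset contains the Besov space associated with the rate $n^{-\alpha p/2}$, BlockShrink has the largest maxiset. We also compute its exact logarithmic loss over the Besov balls $B^s_{\pi,r}(R)$ of the regular zone with $\pi<p$ and $s\ge 1/\pi$.

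**Key words:** Maxiset, block thresholding, Temlyakov property, adaptive estimation, Besov spaces.

**AMS subject classification:** Primary 62G05; Secondary 62C20.

## 1 Motivation

To fix ideas, consider the white noise model
$$dY_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1].\tag{1.1}$$
Block thresholding estimates $f$ by keeping or discarding whole groups of empirical wavelet coefficients. It was developed by Kerkyacharian et al. (1996), Hall et al. (1999) and Cai (1999, 2002). The $\mathbb L^p$ form of the BlockShrink rule goes back to Picard and Tribouley (2000).

The maxiset of a procedure is the set of all functions that it estimates at a prescribed rate. For hard thresholding, the maxiset is described by a weak Besov space (Cohen et al., 2001; Kerkyacharian and Picard, 2000). Exact maxisets of rules with local blocks are known for losses which are sums over the coefficients. See Autin (2008) for the Besov risk and Autin et al. (2014) for the $\mathbb L^2$ risk. The latter paper also finds the best member of a family of block scores.

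Under the $\mathbb L^p$ risk, Chesneau (2006, Theorems 3.1 and 3.2) placed the maxiset of BlockShrink between two spaces, both built on blocks depending on $n$. He deduced that BlockShrink dominates hard thresholding for $p\ge2$; see also Chesneau (2008b). His Remark 3.1 leaves open the exact maxiset and the comparison of block procedures with each other. We are not aware of a solution for $p\neq2$.

This paper answers both questions.

1. Theorem 3.1 gives the exact maxiset in a general model. Contrary to the case of hard thresholding, for $p<2$ it need not be the approximation space of the noise-free rule (Proposition 3.1).
2. In the Gaussian model, the maxisets decrease strictly as the blocks get longer than those of BlockShrink, and the domination of hard thresholding fails for $p<2$ (Proposition 3.2).
3. In the same model and for $p>1$, BlockShrink has the largest maxiset among the block shrinkage rules of Definition 2.2 that attain the minimax rate on $B^s_{p,\infty}$ (Theorem 3.2). The shrinkage function is arbitrary.

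As a consequence of the method, Theorem 4.1 replaces the upper bounds of Chesneau (2008a) in the regular zone with $\pi<p$ by exact rates, again in the Gaussian model.

Section 2 introduces the bases and the procedures. Sections 3 and 4 state the maxiset and minimax results, and Section 5 checks the assumptions in two examples. The proofs are in Section 6.

## 2 Methodology

Throughout, $1\le p<\infty$. We write $\|\cdot\|_p$ for the norm of $\mathbb L^p([0,1])$ and $|\cdot|_q$ for the $\ell_q$ norm of a vector. The letters $c,C$ denote positive constants independent of $n$. We fix a degree of ill-posedness $\delta\ge0$ and set
$$\sigma_j=2^{\delta j},\qquad d=\delta+\tfrac12,\qquad \lambda=\lambda_n=n^{-1/2},\qquad a_p=\max(p/2,1).$$

### 2.1 Wavelet bases and a block form of the Temlyakov property

Let $\{\phi_{\tau,k},\psi_{j,k}: j\ge\tau\ge1,\ 0\le k<2^j\}$ be a smooth basis of Cohen et al. (1993), or the periodized Meyer basis. Let $P_j$ be the projection on the span of the $\phi_{j,k}$. Let $Q_jg=\sum_k\beta_{j,k}(g)\psi_{j,k}$ and $I_{j,k}=[k2^{-j},(k+1)2^{-j})$.

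We use the following classical facts (Meyer, 1992). First, $P_jg\to g$ in $\mathbb L^p$, and
$$\sup_x\sum_k|\psi_{j,k}(x)|\le C2^{j/2},\qquad \|\psi_{j,k}\|_1\le C2^{-j/2},\tag{2.1}$$
$$\|Q_jg\|_p^p\asymp2^{j(p/2-1)}\sum_k|\beta_{j,k}(g)|^p\le C\|g\|_p^p.\tag{2.2}$$
The same estimates hold for the $\phi_{j,k}$. Next, for $p>1$,
$$\|g-P_\tau g\|_p\asymp\|S\|_p,\qquad S=\Big(\sum_jS_j^2\Big)^{1/2},\quad S_j=\sum_k|\beta_{j,k}(g)|2^{j/2}1_{I_{j,k}}.\tag{2.3}$$
Comparing the $\ell_2$ and $\ell_p$ norms, or using the triangle inequality if $p=1$, we get
$$\|g-P_\tau g\|_p^p\le C\sum_j\|Q_jg\|_p^p\quad(p\le2),\qquad \sum_j\|Q_jg\|_p^p\le C\|g\|_p^p\quad(p\ge2).\tag{2.4}$$

A *block system* $\mathcal P$ cuts each level $j$ into consecutive blocks of equal length. For a block $B$ of level $j$, define its mass and its score by
$$m_B=|B|\,\sigma_j^p\,2^{j(p/2-1)},\qquad t_B(g)=\sigma_j^{-1}\Big(\frac1{|B|}\sum_{k\in B}|\beta_{j,k}(g)|^p\Big)^{1/p}.$$
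The masses at level $j$ add up to $2^{jpd}$. For $u>0$, put
$$N(g,u)=\sum_{B\in\mathcal P}m_B1_{\{t_B(g)>u\}},\qquad K(g,u)=\Big(\sum_{B\in\mathcal P}m_B\min(t_B(g),u)^p\Big)^{1/p}.$$
The quantity $K^p$ is an $\mathbb L^p$ analogue of the ideal block risk of Cai (1999).

For $l\in\{1,2,4,\dots,\infty\}$, let $\mathcal P_l$ be the system with lengths $\min(l,2^j)$. We write $N_l$ and $K_l$ for its functionals.

**Lemma 2.1.** *The following hold with constants independent of $l$ and $u$.*

*(i) Let $\Lambda\subset\mathcal P_l$ be finite, and let $g$ be a combination of wavelets whose indices lie in the blocks of $\Lambda$. If $t_B(g)\le u$ for all $B\in\Lambda$, then $\|g\|_p^p\le Cu^p\sum_{B\in\Lambda}m_B$.*

*(ii) Let $p>1$. If $p\ge2$, or $pd>1$, or $l\in\{1,\infty\}$, then $u^pN_l(g,u)\le C\|g\|_p^p$ for all $g\in\mathbb L^p$.*

For $l=1$ this is the property of Temlyakov (1998), in the weighted form used by Johnstone et al. (2004). For longer blocks, only an average of the coefficients is controlled.

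### 2.2 Block procedures, hard thresholding and maxisets

We observe estimates $\hat\alpha_{j,k}$ of the scaling coefficients $\alpha_{j,k}$ of $f$, and estimates
$$\hat\beta_{j,k}=\beta_{j,k}(f)+\lambda_n\sigma_j\xi_{j,k}.$$
The law of the $\xi_{j,k}$ may depend on $n$ and $f$. Let $\tau\le j_1=o(\ln n)$, and let $2^{j_2}\asymp n^{\nu/2}$ with $0<\nu\le1/d$. A block is *active* if its level satisfies $j_1\le j<j_2$. We write $\hat t_B$ for its score computed from the $\hat\beta_{j,k}$.

**Definition 2.1 (Block thresholding).** For $0<a<\infty$, let $l_n\asymp(\ln n)^a$ be a nondecreasing sequence of powers of two with $l_n\le2^{j_1}$. For $a=\infty$, let $l_n=\infty$. Set
$$\hat f^a=\sum_k\hat\alpha_{j_1,k}\phi_{j_1,k}+\sum_{B\in\mathcal P_{l_n}\text{ active}}1_{\{\hat t_B\ge\kappa\lambda_n\}}\sum_{k\in B}\hat\beta_{j,k}\psi_{j,k}.\tag{2.5}$$
*Global thresholding* is $\hat f^\infty$, and *BlockShrink* is $\hat f^o=\hat f^{a_p}$.

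For $p<2$, BlockShrink thus uses the length $\ln n$, as in Chesneau (2007). *Hard thresholding* $\hat f^h$ is (2.5) with $l_n=1$, $j_1=\tau$, and $\lambda_n$ replaced by $(\ln n/n)^{1/2}$.

**Definition 2.2 (Block shrinkage).** Let $l_n\le2^{j_1}$ be any nondecreasing sequence of powers of two, and let $h_n:\mathbb R^{l_n}\to\mathbb R$ be any Borel functions. The associated *block shrinkage procedure* is (2.5) with the indicator replaced by
$$h_n\big((\hat\beta_{j,k}/(\lambda_n\sigma_j))_{k\in B}\big).$$

This class contains the hard, soft and James–Stein block rules, with any norm as score and any threshold. The function $h_n$ is the same for all blocks, and $l_n=n^{o(1)}$.

We fix $0<\alpha<1$ and $\gamma\in\mathbb R$, and consider the rate function
$$\omega(u)=u^\alpha(1+\ln_+(1/u))^\gamma .$$

**Definition 2.3 (Maxiset).** $\mathcal M(\hat f)=\{f\in\mathbb L^p:\ \mathbb E\|\hat f-f\|_p^p=O(\omega(\lambda_n)^p)\}$.

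## 3 Maxiset results

### 3.1 Function spaces

**Definition 3.1.** $\mathcal B$ is the set of $f\in\mathbb L^p$ such that $\|Q_jf\|_p=O(\omega(2^{-j/\nu}))$.

We define $B^s_{p,\infty}$ by the condition $\|Q_jf\|_p=O(2^{-js})$. Thus $\mathcal B=B^{\alpha/\nu}_{p,\infty}$ when $\gamma=0$.

**Definition 3.2.** Let $\mathcal P^{(a)}$ be the system whose length at level $j$ is the largest power of two not exceeding $\min(j^a,2^j)$, and let $\mathcal P^{(\infty)}=\mathcal P_\infty$. Denote its functionals by $N^{(a)}$ and $K^{(a)}$. Then $\mathcal W^a$ is the set of $f\in\mathbb L^p$ such that
$$\sup_{0<u\le1}\Big(\frac u{\omega(u)}\Big)^p\sum_{B\in\mathcal P^{(a)}}m_B1_{\{t_B(f)>u\}}<\infty.$$

Neither $n$ nor $\kappa$ appears in these definitions.

### 3.2 Exact maxisets of the block thresholding rules

The following conditions are required for each $f$, for large $n$, and uniformly over the indices used in (2.5). The constant $\kappa_0$ does not depend on $f$. We put $z_B=(|B|^{-1}\sum_{k\in B}|\xi_{j,k}|^p)^{1/p}$.

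* **Assumption 1.** $\mathbb E|\hat\alpha_{j_1,k}-\alpha_{j_1,k}|^p\le C(\lambda_n\sigma_{j_1})^p$.
* **Assumption 2.** For some $\kappa_0>0$, $\ \mathbb E\big(z_B^p1_{\{z_B>\kappa_0\}}\big)\le Cn^{-p/2}$.
* **Assumption 3 (nondegeneracy).** For some $c_0>0$, $\ \mathbb P(|\xi_{j,k}|\ge c_0)\ge c_0$.

By the Cauchy–Schwarz inequality, the moment and concentration conditions of Chesneau (2006) imply Assumptions 1 and 2.

**Theorem 3.1.** *Let $1\le p<\infty$, $0<a\le\infty$ and $\kappa\ge2\kappa_0$. Under Assumptions 1 and 2, $\mathcal B\cap\mathcal W^a\subseteq\mathcal M(\hat f^a)$. Moreover,*
$$\mathcal M(\hat f^a)=\mathcal B\cap\mathcal W^a$$
*in each of the following cases:*

*(a) $p\ge2$; or $p>1$ together with $pd>1$ or $a=\infty$;*

*(b) $p>1$ and Assumption 3 holds;*

*(c) $p=1$, Assumption 3 holds, and the $\xi_{j,k}$ are independent and symmetric.*

For $p>1$, the first inclusion is close in content to Theorem 3.2 of Chesneau (2006). The new points are the equality, the description free of $n$, and the endpoint $p=1$, where the basis is not unconditional.

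For $p>1$, the range of $(p,\delta,a)$ in (a) cannot be enlarged.

**Proposition 3.1.** *Let $1<p<2$, $pd\le1$, $0<a<\infty$, $\gamma=0$ and $\nu=1/d$. In the noise-free model, which satisfies Assumptions 1 and 2, $\mathcal M(\hat f^a)$ strictly contains $\mathcal B\cap\mathcal W^a$.*

Hence, in the model (1.1) with $1<p<2$, the noise-free BlockShrink rule approximates some functions at a rate at which BlockShrink fails to estimate them.

### 3.3 Comparison of the procedures

Here and in Section 4 we take $\gamma=0$, $\nu=1/d$ and $\kappa$ large enough. We work in the *Gaussian model*: the $\xi_{j,k}$ are independent $\mathcal N(0,1)$ variables, and Assumption 1 holds uniformly in $f$. For $a=\infty$ we take $2^{j_1}\ge(\ln n)^{a_p}$. By Section 5, Theorem 3.1 then applies for all $a\ge a_p$. The smoothness $s$ and the exponent $\alpha$ are linked by
$$\alpha=s/(s+d).$$

**Theorem 3.2.** *In the Gaussian model, let $1<p<\infty$, and let $\tilde f$ be a block shrinkage procedure such that $B^s_{p,\infty}\subseteq\mathcal M(\tilde f)$. Then its block length satisfies $l_n\ge c(\ln n)^{a_p}$, and*
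$$\mathcal M(\tilde f)\subseteq\mathcal B\cap\mathcal W^{a_p}=\mathcal M(\hat f^o).$$

The bound on $l_n$ is an $\mathbb L^p$ counterpart of the pooling bound of Cai (2008). It shows that the length $(\ln n)^{p/2}$ of Chesneau (2006) is too short for Gaussian noise when $p<2$. BlockShrink itself satisfies the hypothesis of the theorem, by the next result.

**Proposition 3.2.** *In the Gaussian model, let $1\le p<\infty$.*

*(i) If $a_p\le a<a'\le\infty$, then $B^s_{p,\infty}=\mathcal M(\hat f^\infty)\subseteq\mathcal M(\hat f^{a'})\subsetneq\mathcal M(\hat f^a)$.*

*(ii) If $p<2$, then $\mathcal M(\hat f^h)\not\subseteq\mathcal M(\hat f^o)$.*

The maxiset of global thresholding was studied earlier by Cohen et al. (2001) and Chesneau (2006). By (ii) and Theorem 3.2, when $1<p<2$ no block shrinkage procedure has a maxiset containing both $B^s_{p,\infty}$ and $\mathcal M(\hat f^h)$.

## 4 Minimax results over Besov balls

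The ball $B^s_{\pi,r}(R)$ consists of the $f$ for which the sequence $2^{j(s+1/2-1/\pi)}|(\beta_{j,k})_k|_\pi$, $j\ge\tau-1$, has $\ell_r$ norm at most $R$. Here $\beta_{\tau-1,k}=\alpha_{\tau,k}$. We put
$$\Delta=(1-\alpha)\Big(\frac p\pi-1\Big),\qquad a_*=\max\Big(\frac p2,\ \frac{\alpha p}{\alpha p+2\Delta}\Big),\qquad \mathcal R_n(\tilde f)=\sup_{f\in B^s_{\pi,r}(R)}\mathbb E\|\tilde f-f\|_p^p.$$
The regular zone is $\pi s>d(p-\pi)$, or equivalently $\Delta<\alpha$.

**Theorem 4.1.** *In the Gaussian model, let $1\le\pi<p<\infty$, $1\le r\le\infty$, $s\ge1/\pi$ and $\Delta<\alpha$. For large $n$:*

*(i) $\mathcal R_n(\hat f^o)\asymp n^{-\alpha p/2}(\ln n)^{a_p\Delta}$.*

*(ii) Every block shrinkage procedure satisfies $\mathcal R_n(\tilde f)\ge c\,n^{-\alpha p/2}(\ln n)^{a_*\Delta}$.*

*(iii) If $p<2$, some block shrinkage procedure of length $l_n\asymp(\ln n)^{a_*}$ satisfies $\mathcal R_n(\tilde f)\le Cn^{-\alpha p/2}(\ln n)^{a_*\Delta}\ln\ln n$.*

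For $p\ge2$ we have $a_*=a_p$, so BlockShrink has the best rate in the class on each of these balls. Its exponent $p\Delta/2$ is strictly below the exponent $p\alpha/2$ in the bounds of Chesneau (2007, 2008a). For $p=2$ and $\delta=0$ it agrees with the upper bound of Cai (1999).

For $p<2$ we have $a_*<1$, and the procedure in (iii) depends on $(s,\pi)$. A factor $\ln\ln n$ remains between (ii) and (iii).

The lower bound concerns Definition 2.2 only. Rules that tune their thresholds on the data, such as those of Juditsky (1997) and Cai and Zhou (2009), lie outside this class and can avoid the logarithm.

## 5 Applications

### 5.1 Gaussian noise

Suppose that, at each level, $(\xi_{j,k})_k$ is a centered Gaussian vector with covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. Assumption 3 is then clear.

Let the active blocks have length at least $c(\ln n)^{a_p}$. Then $z_B$ is a Lipschitz function of a standard Gaussian vector, with constant
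$$C|B|^{-1/\max(p,2)}\le C(\ln n)^{-1/2}.$$
Also $\mathbb Ez_B^{2p}\le C$. The Gaussian concentration inequality gives $\mathbb P(z_B>C+x)\le n^{-cx^2}$. Assumption 2 follows for large $\kappa_0$ by the Cauchy–Schwarz inequality.

In particular, in the model (1.1), Theorem 3.1 gives the maxiset for all $1\le p<\infty$ and $a\ge a_p$.

### 5.2 Periodic deconvolution

Let $dY_t=(f\star g)(t)\,dt+n^{-1/2}dW_t$, where the Fourier coefficients of the known kernel satisfy $|\mathcal Fg(m)|\asymp(1+|m|)^{-\delta}$. Following Johnstone et al. (2004), use the Meyer basis and the unbiased estimates
$$\hat\beta_{j,k}=\int U_{j,k}\,dY,\qquad \mathcal FU_{j,k}=\mathcal F\psi_{j,k}/\overline{\mathcal Fg}.$$
Since $\mathcal F\psi_{j,k}$ is supported where $|m|\asymp2^j$, Parseval's identity gives
$$\operatorname{Var}\Big(\sum_kv_k\hat\beta_{j,k}\Big)\asymp n^{-1}\sigma_j^2|v|_2^2.$$
The same computation for $\phi_{j_1,k}$ gives Assumption 1. By Section 5.1, the equality of Theorem 3.1 holds for all $1<p<\infty$ and $a\ge a_p$.

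## 6 Appendix: proofs

### Preliminary lemmas

**Proof of Lemma 2.1.** Part (i) for $p\le2$ and part (ii) for $p\ge2$ follow from (2.2) and (2.4).

Consider (ii) with $l=1$. At each point, $\sum_{j,k}2^{jpd}1_{\{|\beta_{j,k}|>u\sigma_j\}}1_{I_{j,k}}$ is at most a constant times the supremum of its terms. It is therefore at most $C(S/u)^p$. Integrate and use (2.3).

In the remaining cases $pd>1$ or $l=\infty$. Hence the mass of a block is multiplied by at least $2^\eta$ from one level to the next, with $\eta>0$ independent of $l$.

Let $j(B)$ be the level of $B$, and let $I_B=\bigcup_{k\in B}I_{j,k}$, a dyadic interval. Call $B'$ a descendant of $B$ if $j(B')\ge j(B)$ and $I_{B'}\subseteq I_B$. Each block has exactly one ancestor at each lower level.

Given a finite family $\Lambda$ and $B\in\Lambda$, choose a descendant $B^*\in\Lambda$ of maximal level. Let $\Lambda^*$ be the set of the chosen blocks. They have no strict descendant in $\Lambda$, so their intervals are disjoint. Summing a geometric series over the ancestors of each $B^*$ gives
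$$\sum_{B\in\Lambda}2^{\eta(j(B^*)-j(B))/2}m_B\le C\sum_{B\in\Lambda^*}m_B.\tag{6.1}$$
Note also that $\int_{I_B}S_{j(B)}^p=m_Bt_B(g)^p$.

For (i), let $J(x)$ be the highest level of a block $B\in\Lambda$ with $x\in I_B$. Hölder's inequality gives
$$S(x)^p\le\Big(\sum_{j\le J(x)}S_j(x)\Big)^p\le C\sum_{j\le J(x)}2^{\eta(J(x)-j)/2}S_j(x)^p.$$
On $I_B$ we have $J(x)\le j(B^*)$. Integrating and using (6.1) proves (i).

For (ii), take any finite family $\Lambda$ of blocks with $t_B(g)>u$. By disjointness and (6.1),
$$\|S\|_p^p\ge\sum_{B\in\Lambda^*}m_Bt_B(g)^p\ge cu^p\sum_{B\in\Lambda}m_B.\qquad\square$$

We omit $f$ from $N$ and $K$ when it is clear from the context. For any system, $K(u)$ is nondecreasing and $K(u)/u$ is nonincreasing. Moreover,
$$u^pN(u)\le K(u)^p,\qquad K(u)\le uN(u/2)^{1/p}+K(u/2).\tag{6.2}$$
If each block of $\mathcal P$ is a union of at most $\rho$ blocks of $\mathcal P'$, then, level by level,
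$$K_{\mathcal P'}^p\le K_{\mathcal P}^p\le\rho K_{\mathcal P'}^p,\qquad N_{\mathcal P}\le\rho N_{\mathcal P'}.\tag{6.3}$$
Indeed, $m_B$ and $m_Bt_B^p$ are additive, and a block of score above $u$ contains a sub-block of score above $u$.

The rate function satisfies
$$c(v/u)^{(1+\alpha)/2}\le\omega(v)/\omega(u)\le C(v/u)^{\alpha/2},\qquad0<v\le u.\tag{6.4}$$
Consequently, if $f\in\mathcal B$, then
$$\lambda_n2^{j_1d}+\sum_{j\ge j_2}\|Q_jf\|_p=O(\omega(\lambda_n)).\tag{6.5}$$
For $u=O(\lambda_n)$, the inactive levels therefore contribute $O(\omega(\lambda_n)^p)$ to $K(u)^p$ and to $u^pN(u)$. We denote by $N_n^\circ(u)$ the contribution of the active blocks to $N_{l_n}(u)$.

**Lemma 6.1.** *Let $(l_n)$ be nondecreasing in $\{1,2,4,\dots,\infty\}$, let $f\in\mathcal B$, and let $A>0$. The following are equivalent:*

1. *$K_{l_n}(\lambda_n)=O(\omega(\lambda_n))$;*
2. *$\lambda_n^pN_n^\circ(A\lambda_n)=O(\omega(\lambda_n)^p)$.*

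*For the lengths of Definition 2.1, they are also equivalent to $f\in\mathcal W^a$, and to $K^{(a)}(u)=O(\omega(u))$ on $(0,1]$.*

**Proof.** Statement 1 implies statement 2 by (6.2). Assume statement 2. By (6.5), it also holds with $N_{l_n}$ in place of $N_n^\circ$. Put $G(n)=K_{l_n}(A\lambda_n)$. Since $\lambda_{4n}=\lambda_n/2$, (6.2) and (6.3) give
$$G(n)\le K_{l_{4n}}(A\lambda_n)\le C\omega(\lambda_n)+G(4n).$$
Also $G(n)\le K_\infty(A\lambda_n)\to0$ by dominated convergence, because $\sum_j\|Q_jf\|_p^p<\infty$. Iterating and using (6.4) gives statement 1.

The same iteration with the fixed system $\mathcal P^{(a)}$ shows that $f\in\mathcal W^a$ if and only if $K^{(a)}(u)=O(\omega(u))$. By monotonicity, it suffices to test this at $u=\lambda_n$.

It remains to compare $K^{(a)}(\lambda_n)^p$ and $K_{l_n}(\lambda_n)^p$ for $a<\infty$. For a small fixed $\varepsilon>0$, the levels $j<\varepsilon\ln n$ and $j\ge j_2$ contribute $O(\omega(\lambda_n)^p)$ to both. At the other levels $j^a\asymp l_n$, so (6.3) applies. $\square$

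### Proof of Theorem 3.1

Call an active block *good* if $z_B\le\kappa_0$, and *bad* otherwise. By Assumption 2, a block is bad with probability $O(n^{-p/2})$.

*The upper bound.* Write $l=l_n$. We show that
$$(\mathbb E\|\hat f^a-f\|_p^p)^{1/p}\le C\Big(\sum_{m\ge0}K_l(2^{-m}\lambda)+\sum_{j\ge j_2}\|Q_jf\|_p+\lambda2^{j_1d}\Big).\tag{6.6}$$
The last two terms account for the truncation and, by Assumption 1, for the linear part.

On a bad block, whether kept or discarded, $t_B(\hat f^a-f)\le\lambda(\kappa+z_B)\le C\lambda z_B$. Apply Minkowski's inequality over the levels, then (2.2) and Assumption 2. The bad blocks contribute at most
$$C\sum_{j<j_2}2^{jd}\lambda n^{-1/2}\le C\lambda .$$

If a good block is kept, then $t_B(\hat f^a-f)\le\kappa_0\lambda\le t_B(f)$. If it is discarded, then $t_B(\hat f^a-f)=t_B(f)\le2\kappa\lambda$. In both cases,
$$t_B(\hat f^a-f)\le\min(t_B(f),2\kappa\lambda).$$
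Split the good blocks into the class $t_B(f)>\lambda$, indexed by $m=0$, and the classes $2^{-m}\lambda<t_B(f)\le2^{1-m}\lambda$ for $m\ge1$. By Lemma 2.1(i), the error on class $m$ has norm at most
$$C2^{-m}\lambda N_l(2^{-m}\lambda)^{1/p}\le CK_l(2^{-m}\lambda).$$
This proves (6.6).

Now let $f\in\mathcal B\cap\mathcal W^a$. By (6.3) and Lemma 6.1,
$$K_{l_n}(2^{-m}\lambda_n)\le K_{l_{4^mn}}(\lambda_{4^mn})\le C\omega(2^{-m}\lambda_n).$$
Together with (6.4)–(6.6), this gives $f\in\mathcal M(\hat f^a)$.

*The converse.* Let $f\in\mathcal M(\hat f^a)$. For $j\ge j_2$ we have $Q_j\hat f^a=0$, so $\|Q_jf\|_p\le C\omega(\lambda_n)$ by (2.2). Given a large $j$, take the largest $n$ with $j_2(n)\le j$. Then $2^j\asymp n^{\nu/2}$, and hence $f\in\mathcal B$. It remains to check statement 2 of Lemma 6.1 for some $A$.

*Case (a).* Let $0<u<\kappa_0\lambda_n$. A good block with $u<t_B(f)<\kappa_0\lambda_n$ is discarded, so it is counted in $N_{l_n}(\hat f^a-f,u)$. For large $n$, each active block is good with probability at least $1/2$. Lemma 2.1(ii) and (6.5) thus give
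$$N_{l_n}(u)\le Cu^{-p}\omega(\lambda_n)^p+N_{l_n}(\kappa_0\lambda_n/2).\tag{6.7}$$

Fix $M\ge2$ and put $n'=\lceil n/M^2\rceil$. For $n\ge M^4$, each block of $\mathcal P_{l_n}$ contains at most $\rho$ blocks of $\mathcal P_{l_{n'}}$, where $\rho$ does not depend on $M$. Define
$$H(n)=(\lambda_n/\omega(\lambda_n))^p\,N_{l_n}(\kappa_0\lambda_n/2),$$
which is finite because $f\in\mathcal B$. Apply (6.3), then (6.7) at $n'$ with $u=\kappa_0\lambda_n/2$, then (6.4). For large $n$,
$$H(n)\le C_M+C\rho M^{-(1-\alpha)p/2}H(n'),$$
with $C$ independent of $M$. Choose $M$ so that the coefficient of $H(n')$ is at most $1/2$. By induction, $H$ is bounded.

*Case (b).* A good block with $t_B(f)>2\kappa\lambda$ is kept. So, for large $n$, each coefficient of an active block with $t_B(f)>2\kappa\lambda$ has an error of at least $c_0\lambda\sigma_j$ with probability at least $c_0/2$. Lemma 2.1(ii) with $l=1$ gives
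$$\lambda^pN_n^\circ(2\kappa\lambda)\le C\lambda^p\,\mathbb EN_1(\hat f^a-f,c_0\lambda/2)\le C\,\mathbb E\|\hat f^a-f\|_p^p.$$

*Case (c).* Let $\Lambda$ be the set of indices in the active blocks with $t_B(f)>2\kappa\lambda$. Write $\hat f^a-f=X+Y+Z$, where:

* $X=\lambda\sum_\Lambda\sigma_j\xi_{j,k}\psi_{j,k}$;
* $Z$ is the error of the linear part, minus the sum of $\hat\beta_{j,k}\psi_{j,k}$ over the discarded indices of $\Lambda$;
* $Y$ is the rest, which depends only on the $\xi_{j,k}$ outside $\Lambda$.

A discarded block inside $\Lambda$ is bad and has $\hat t_B<\kappa\lambda$. Hence
$$\mathbb E\|Z\|_1\le C\lambda(2^{j_1d}+n^{-1/2}2^{j_2d})=O(\omega(\lambda)).$$
If $\xi$ is symmetric and independent of $V$, then $\mathbb E|b\xi+V|\ge|b|\,\mathbb E|\xi|$. Therefore
$$\mathbb E|X(x)+Y(x)|\ge c_0^2\lambda\max_\Lambda\sigma_j|\psi_{j,k}(x)|.$$

Put $F_{j,k}=\{|\psi_{j,k}|\ge c_12^{j/2}\}$ with $c_1$ small. By (2.1) and $\|\psi_{j,k}\|_2=1$, these sets have measure at least $c2^{-j}$ and have bounded overlap at each level. Thus
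$$\sum_\Lambda2^{jd}1_{F_{j,k}}\le C\max_\Lambda\sigma_j|\psi_{j,k}|.$$
Integrating gives $\lambda N_n^\circ(2\kappa\lambda)\le C\,\mathbb E\|X+Y\|_1=O(\omega(\lambda))$. $\square$

### Proof of Proposition 3.1

The idea is to stack many levels of equal height on one Cantor-type set. Put $b=1-pd\in[0,1)$. Fix a large $n$, write $l_n=2^M$, and choose $J$ with
$$2^{Jd}\asymp\lambda^{\alpha-1}M^{-1/2}.$$
Then $M\le J$ and $2^{J+M}=o(2^{j_2})$.

Start with all dyadic intervals of length $2^{M-J}$. At step $i=1,\dots,M$, halve each surviving interval. Keep both halves if $\lfloor ib\rfloor>\lfloor(i-1)b\rfloor$, and only the left half otherwise. Let $E$ be the union of the final intervals, which have length $2^{-J}$.

The set $E$ fills a proportion $\asymp2^{(i-M)pd}$ of each interval surviving step $i$. In particular, $|E|\asymp2^{-Mpd}$.

Put $h=\lambda2^{(J+M)d}$ and
$$g_n=h\sum_{j=J}^{J+M}\ \sum_{k:\,I_{j,k}\subseteq E}2^{-j/2}\psi_{j,k}.$$
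The nonzero blocks of $\mathcal P_{l_n}$ at level $J+i$ correspond to the survivors of step $i$. They satisfy
$$t_B(g_n)^p\asymp h^p2^{-(J+i)pd}2^{(i-M)pd}=\lambda^p.$$
The square function of $g_n$ is $h\sqrt{M+1}\,1_E$, and $h^p|E|\asymp\lambda^{\alpha p}M^{-p/2}$. Therefore
$$\|g_n\|_p\asymp\lambda_n^\alpha,\qquad K_{l_n}(g_n,\lambda_n)^p\asymp(M+1)h^p|E|\asymp M^{1-p/2}\lambda_n^{\alpha p}.\tag{6.8}$$

Let $f=\sum_ig_{n_i}$, where $n_{i+1}\ge4n_i$ and the summands occupy disjoint levels. Suppose $n\ge C_1n_i$ with $C_1$ large. Every block of $\mathcal P_{l_n}$ on which $g_{n_i}$ is nonzero then has score at least
$$c(l_{n_i}/l_n)^{1/p}\lambda_{n_i}\ge c(n/n_i)^{1/4}\lambda_n\ge\kappa\lambda_n.$$
So the noise-free rule reproduces $g_{n_i}$ exactly. By (2.3), its total error has norm at most $C\sum_{n_i>n/C_1}\lambda_{n_i}^\alpha\le C\lambda_n^\alpha$.

Thus $f\in\mathcal M(\hat f^a)$, and in particular $f\in\mathcal B$. But $M^{1-p/2}\to\infty$, so (6.8) and Lemma 6.1 show that $f\notin\mathcal W^a$. $\square$

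### Proof of Proposition 3.2

Write $t_j$ for the score of the whole level $j$. The sum $N_\infty(u)=\sum_j2^{jpd}1_{\{t_j>u\}}$ is comparable to its largest term. Hence $f\in\mathcal W^\infty$ if and only if $t_j=O(2^{-jd/(1-\alpha)})$, that is, $f\in B^s_{p,\infty}$. This space lies in $\mathcal B$ because $s\ge\alpha d$. The inclusions in (i) now follow from Theorem 3.1, Lemma 6.1 and (6.3).

One example gives both the strictness and (ii). We may assume $a'<\infty$. Let $l$ be the length of $\mathcal P^{(a')}$ at level $j$. Let $l'\in[1,l]$ depend on $j$, with $l/l'\to\infty$. Define $u_j$ by
$$2^{jpd}(l'/l)\,u_j^p=u_j^{\alpha p}.$$
Let $g_j$ live at level $j$, with exactly one nonzero coefficient in each block of length $l$, equal to $\sigma_j(l')^{1/p}u_j$. Then $\|g_j\|_p\asymp u_j^\alpha$, and for every power of two $l''\le l$,
$$K_{l''}(g_j,u)=u_j^\alpha\min\{1,(l''/l')^{1/p}u/u_j\}.\tag{6.9}$$

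Let $f$ be the sum of the $g_j$ over all large powers of two $j$. Since $u_j=2^{-jd/(1-\alpha)+O(\ln j)}$, we have $f\in\mathcal B$. At $u=(l'/l)^{1/p}u_j$, (6.9) gives $K^{(a')}(f,u)\ge(l/l')^{\alpha/p}u^\alpha$. Hence $f\notin\mathcal W^{a'}$.

For (i), let $l'$ be the length of $\mathcal P^{(a)}$. Then
$$K^{(a)}(f,u)\le\sum_ju_j^\alpha\min(1,u/u_j)\le Cu^\alpha,$$
so $f\in\mathcal W^a$.

For (ii), take $a'=1$ and $l'=j^{p/2}$. Let $\tilde\omega$ be the rate function with $\gamma=-\alpha/2$, and let $w_j=\sqrt j\,u_j$. Then $u_j^\alpha\asymp\tilde\omega(w_j)$. By (6.9) and (6.4),
$$K_1(f,u)\le C\sum_j\tilde\omega(w_j)\min(1,u/w_j)\le C\tilde\omega(u).$$
The proof of (6.6) applies to $\hat f^h$, with $l=1$, $\lambda=(\ln n/n)^{1/2}$ and noise variables $\xi_{j,k}/\sqrt{\ln n}$. These variables satisfy Assumption 2. Since $\tilde\omega((\ln n/n)^{1/2})\asymp n^{-\alpha/2}$, we get $f\in\mathcal M(\hat f^h)$. $\square$

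### A lemma on block shrinkage

Fix a block shrinkage procedure $\tilde f$ in the Gaussian model. Write $l=l_n$ and $L=\ln n$. For $\theta\in\mathbb R^l$ and $z\sim\mathcal N(0,\mathrm{Id})$, put
$$\hat h=h_n(\theta+z),\qquad e=\hat h\,(\theta+z)-\theta,\qquad D_n(\theta)=l^{-1}\mathbb E|e|_p^p.$$
For $1\le\pi\le p$, put
$$x_\pi(\theta)=l^{-1/\pi}|\theta|_\pi,\qquad\Gamma_n(\theta)=x_\pi(\theta)^{-(1-\alpha)p}D_n(\theta).$$

**Lemma 6.2.** *For large $n$, the following hold.*

*(i) If $l\ge2$, there are independent $\mathcal N(0,1)$ variables $Z_1,\dots,Z_{l/2}$ such that $e_{2i-1}^2+e_{2i}^2\ge\hat h^2Z_i^2$. Moreover, $D_n(\theta)\ge c\min(x_p(\theta),1)^p$.*

*(ii) Suppose that the risk of $\tilde f$ at $f=0$ is at most $n^{-\alpha/4}$. If $|\theta|_2^2\le\alpha L/8$ and $|\theta|_p\ge2$, then $D_n(\theta)\ge c\,x_p(\theta)^p$.*

*(iii) Let $\ln x_\pi(\theta_n)=o(L)$. There is a function $g_n\in B^s_{\pi,r}(R)$, living at a single level $j(n)\to\infty$, such that every $f$ with $Q_{j(n)}f=g_n$ has risk at least $c\lambda^{\alpha p}\Gamma_n(\theta_n)$.*

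**Proof.** (i) Choose a unit vector of $\mathbb R^2$ orthogonal to $(\theta_{2i-1},\theta_{2i})$. Let $Z_i$ be its inner product with $(z_{2i-1},z_{2i})$. Its inner product with $(e_{2i-1},e_{2i})$ is then $\hat hZ_i$, which proves the first claim.

By Markov's inequality, with probability at least $1/2$, both of the following hold: at least $l/4$ of the $|Z_i|$ exceed $0.1$, and $|z|_p^p\le Cl$. On this event,
$$|e|_p\ge c|\hat h|\,l^{1/p}\ge c|\hat h|\,|z|_p.$$
If $|\hat h|\ge1/2$, then $|e|_p\ge cl^{1/p}$. Otherwise, the identity $(1-\hat h)\theta=\hat hz-e$ gives $|\theta|_p\le C|e|_p$.

(ii) We use a change of measure in the manner of Brown and Low (1996). Apply (2.2) at level $j_2-1$, where $\lambda2^{jd}\asymp1$. This gives $D_n(0)\le Cn^{-\alpha/4}$. So the set $F=\{y:|h_n(y)y|_p\ge1\}$ satisfies $\mathbb P(z\in F)\le Cl\,n^{-\alpha/4}$. By the Cauchy–Schwarz inequality and $l=n^{o(1)}$,
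$$\mathbb P(\theta+z\in F)\le\big(\exp(|\theta|_2^2)\,\mathbb P(z\in F)\big)^{1/2}\le1/2.$$
When $\theta+z\notin F$, we have $|e|_p\ge|\theta|_p/2$.

(iii) Let $x=x_\pi(\theta_n)$, and let $j$ be the largest integer with $\lambda x2^{j(s+d)}\le R$. Then $2^{jd}\asymp(\lambda x)^{\alpha-1}$, so level $j$ is active. Put the vector $\lambda\sigma_j\theta_n$ in every block of this level. The resulting function lies in the ball. By (2.2), the risk is at least
$$c\lambda^p2^{jpd}D_n(\theta_n)\asymp\lambda^{\alpha p}\Gamma_n(\theta_n).\qquad\square$$

We shall use three vectors, all of which satisfy the condition in (iii). The last two bounds below require the hypothesis of (ii) on the risk at zero.

* If $l\ge2$ and $\theta$ has one nonzero coordinate, equal to $l^{1/p}$, then
$$\Gamma_n(\theta)\ge c\,l^\Delta.\tag{6.10}$$
* If $\theta$ has one nonzero coordinate, equal to $(\alpha L/8)^{1/2}$, then
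$$\Gamma_n(\theta)\ge c\,L^{\alpha p/2}\,l^{\Delta-\alpha}.\tag{6.11}$$
* If $p\le2$ and all coordinates of $\theta$ equal $(\alpha L/(8l))^{1/2}$, then
$$\Gamma_n(\theta)\ge c\,(L/l)^{\alpha p/2}.\tag{6.12}$$

### Proof of Theorem 3.2

Take $\pi=p$, so that $\Delta=0$.

*Step 1: the block length.* We claim that $\Gamma_n(\theta_n)$ is bounded along any sequence or subsequence with $\ln x_p(\theta_n)=o(L)$. Otherwise, extract a subsequence on which it tends to infinity and the levels $j(n)$ of Lemma 6.2(iii) are distinct. The sum of the corresponding $g_n$ belongs to $B^s_{p,\infty}$ but not to $\mathcal M(\tilde f)$, a contradiction.

Since $0\in\mathcal M(\tilde f)$, the bounds (6.11) and (6.12) apply. They give $l_n\ge cL^{a_p}$.

*Step 2: blocks well above the noise are kept.* Say that $\theta$ is *rejected* if $\mathbb P(|\hat h|<1/2)\ge1/2$. If $x_p(\theta)$ exceeds a large constant, then $|z|_p\le|\theta|_p/2$ with probability at least $0.9$. If $\theta$ is also rejected, then $|e|_p\ge|\theta|_p/4$ with probability at least $0.4$. Thus
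$$D_n(\theta)\ge c\,x_p(\theta)^p,\qquad\Gamma_n(\theta)\ge c\,x_p(\theta)^{\alpha p}.\tag{6.13}$$
By the claim of Step 1, there is a large constant $A$ such that, for large $n$, no $\theta$ with $A\le x_p(\theta)\le L$ is rejected.

*Step 3: counting.* Let $f\in\mathcal M(\tilde f)$. As in the proof of Theorem 3.1, $f\in\mathcal B$. To each active block with $t_B(f)>A\lambda$, associate the vector $\theta_B=(\beta_{j,k}/(\lambda\sigma_j))_{k\in B}$. It satisfies $x_p(\theta_B)=t_B(f)/\lambda$.

Suppose that $\theta_B$ is not rejected. For each pair $i$, we have $|\hat hZ_i|\ge1/20$ with probability at least $0.4$. By Lemma 6.2(i), one of the two coordinates of $e$ then exceeds $1/30$ in absolute value. Lemma 2.1(ii) with $l=1$ gives
$$\lambda^p\sum_{\text{not rejected}}m_B\le5\lambda^p\,\mathbb EN_1(\tilde f-f,\lambda/30)\le C\,\mathbb E\|\tilde f-f\|_p^p.$$

If $\theta_B$ is rejected, then $x_p(\theta_B)>L$ by Step 2. There are $O(L)$ active levels, so (2.2) and (6.13) give
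$$L^p\lambda^p\sum_{\text{rejected}}m_B\le C\sum_{j_1\le j<j_2}\mathbb E\|Q_j(\tilde f-f)\|_p^p\le CL\,\mathbb E\|\tilde f-f\|_p^p.$$

Hence $\lambda^pN_n^\circ(A\lambda)=O(\lambda^{\alpha p})$, and Lemma 6.1 gives $K_{l_n}(\lambda_n)=O(\lambda_n^\alpha)$. By Step 1 and (6.3), the same bound holds for the lengths of BlockShrink. A second use of Lemma 6.1 gives $f\in\mathcal W^{a_p}$. $\square$

### Proof of Theorem 4.1

On the ball, $\|Q_jf\|_p\le C2^{-j(s-1/\pi+1/p)}$. The condition $\Delta<\alpha$ means $\alpha>1-\pi/p$. Hence
$$s-\alpha d=\alpha s\ge1/\pi-1/p,$$
and (6.5) holds uniformly on the ball.

*(i)* For any vector of length at most $l$, we have $\min(x_p,1)^p\le l^{1-\pi/p}x_\pi^\pi$, where the means are taken over its own length. Therefore
$$K_l(u)^p\le u^p\sum_j2^{jpd}\min\big\{1,\ l^{1-\pi/p}(R2^{-j(s+d)}/u)^\pi\big\}\le Cu^{\alpha p}l^\Delta.$$
The last step sums two geometric series, using $\pi(s+d)>pd$. The upper bound follows from (6.6). The lower bound follows from Lemma 6.2(iii) and (6.10).

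*(ii)* If the risk at zero exceeds $n^{-\alpha/4}$, there is nothing to prove. Otherwise, by Lemma 6.2(iii), it suffices that one of the three vectors satisfies $\Gamma_n\ge cL^{a_*\Delta}$.

* If $l\ge L^{a_*}$, use (6.10).
* If $l<L^{a_*}$ and $a_*=p/2$, use (6.11) and $\Delta<\alpha$.
* If $l<L^{a_*}$ and $a_*>p/2$, then $p<2$ and $(1-a_*)\alpha p/2=a_*\Delta$. Use (6.12).

*(iii)* Let $l\asymp L^{a_*}$ and $t=l^{1/p}$, and define $q$ by
$$\frac1q=\frac1p+\frac12-\frac1{2a_*}.$$
Since $p/2\le a_*<1$, we have $p<q\le2$. Take $h_n(y)=1_{\{|y|_q\ge\kappa t\}}$.

We have $|z|_q\le l^{1/q-1/2}|z|_2$ and $l^{1/q-1/2}L^{1/2}\asymp t$. So the event $|z|_q>\kappa t/2$ implies $|z|_2^2>c\kappa^2L$. As $l=o(L)$, its probability is at most $n^{-2p}$ for large $\kappa$. Since $|e|_q\le|z|_q+\kappa t$ always holds, we obtain
$$D_n(\theta)\le C\Big(l^{-1}|\theta|_p^p1_{\{|\theta|_q\le3\kappa t/2\}}+1_{\{|\theta|_q\ge\kappa t/2\}}+n^{-p/2}\Big).\tag{6.14}$$

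Fix an active level $j$, and put
$$X=X_j=R2^{-j(s+d)}/\lambda,\qquad v=tl^{-1/\pi}\le1,\qquad w=tl^{-1/q}\ge1.$$
Let $Y_m=2^{-j}\sum_B|\theta_B|_m^m$, the sum being over the blocks of this level with $|\theta_B|_q\le3\kappa t/2$. Then $Y_\pi\le X^\pi$ and $Y_q\le Cw^q$. Write $p=\vartheta\pi+(1-\vartheta)q$. The coordinates in these blocks are $O(t)$, so Hölder's inequality gives
$$Y_p\le\min\big(Ct^{p-\pi}Y_\pi,\ Y_\pi^\vartheta Y_q^{1-\vartheta},\ Y_q^{p/q}\big)\le CU(X),$$
where
$$U(X)=\begin{cases}t^{p-\pi}X^\pi,&X\le v,\\ X^{\vartheta\pi}w^{(1-\vartheta)q},&v\le X\le w,\\ w^p,&X\ge w.\end{cases}$$
The function $U$ is continuous and nondecreasing, with $U(v)=1$. The proportion of blocks with $|\theta_B|_q\ge\kappa t/2$ is at most $C\min(1,t^{p-\pi}X^\pi)\le CU(X)$.

By (2.4), (6.5) and (6.14),
$$\mathcal R_n(\tilde f)\le C\lambda^{\alpha p}\Big(1+\sum_jV(X_j)\Big),\qquad V(X)=X^{-(1-\alpha)p}U(X).$$
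The terms $V(X_j)$ decay geometrically outside $[v,w]$, because $\pi>(1-\alpha)p$. There are $O(\ln L)$ terms inside this interval, on which $V$ is monotone. Finally,
$$V(v)=l^\Delta\asymp L^{a_*\Delta},\qquad V(w)=w^{\alpha p}\asymp L^{(1-a_*)\alpha p/2}\le L^{a_*\Delta}.$$
This proves (iii). $\square$
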